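\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\ph{\varphi}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\la{\langle}
\def\ra{\rangle}
\def\T{\mathcal{T}}
\def\M{\mathcal{M}}

\begin{document}

\title[A converse envelope theorem for bilevel programs]{A converse envelope theorem for nonsmooth optimistic and pessimistic bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49J52, 49K40, 90C31, 03C64}
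\keywords{bilevel programming, two-level value functions, envelope theorem, generalized Hessians, o-minimal structures, optimality conditions}

\begin{abstract}
Dempe, Mordukhovich and Zemkoho \cite{DMZ} obtained sensitivity results and optimality conditions for nonsmooth bilevel programs under two qualification conditions on the lower-level solution map. Both conditions fail in very simple problems, and perturbing the data does not restore them. We prove a structure theorem that takes their place. Let the lower-level problem be semialgebraic or, more generally, definable. It may be nonsmooth, nonconvex and constrained. After a generic linear perturbation of its objective, the follower's solution is a \emph{continuously differentiable} function of the leader's decision and of the marginal cost given by the envelope formula. This holds at every decision of the leader, including those where the solution is nonunique or jumps, and $C^1$ cannot be improved to $C^2$. It follows that the oscillation of the optimistic and pessimistic two-level value functions is controlled by that of the subdifferential of the lower-level value function. We also obtain subdifferential estimates and necessary optimality conditions for both models, for every locally Lipschitz upper-level objective, with no qualification condition on the solution map.
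\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In a \emph{bilevel program} a leader selects $x$ from a set $X\subset\R^n$, and a follower responds by minimizing a function $f(x,\cdot)$ over a set $K(x)\subset\R^m$. We include a linear term, called a \emph{tilt}, in the follower's objective. The \emph{solution map} and the \emph{lower-level value function} are then
\begin{equation}\label{lower}
S(x):=\argmin_{y\in K(x)}\big\{f(x,y)-\la c,y\ra\big\},\qquad
\ph(x):=\min_{y\in K(x)}\big\{f(x,y)-\la c,y\ra\big\}.
\end{equation}
We write $S^c$ and $\ph^c$ when the tilt $c\in\R^m$ varies. Given the leader's objective $F$, the \emph{optimistic} program $(P_o)$ and the \emph{pessimistic} program $(P_p)$ ask to minimize over $X$ the respective \emph{two-level value functions}
\begin{equation}\label{twolevel}
\ph_o(x):=\min\big\{F(x,y)\,\big|\;y\in S(x)\big\},\qquad
\ph_p(x):=\max\big\{F(x,y)\,\big|\;y\in S(x)\big\}.
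\end{equation}

Dempe, Mordukhovich and Zemkoho analyzed these functions for smooth data in \cite{DMZ12,DMZ14} and for Lipschitzian data in \cite{DMZ}. Besides ordinary regularity of the constraints $K$, the main results of \cite{DMZ} assume that the inequality $f(x,y)-\la c,y\ra-\ph(x)\le0$ is calm, and that $S$ satisfies a coderivative condition which makes it Lipschitz-like. The first assumption fails for $f(x,y)=\frac12(y-x)^2$ on $K=\R$, and the second fails at $x=c$ for $f(x,y)=xy$ on $K=[0,1]$, whatever $c$ is. Henrion and Surowiec \cite{HS} examined how restrictive such calmness is and gave a second-order alternative for smooth convex lower levels. The last section of \cite{DMZ} proposes to combine the two approaches, by means of second-order subdifferentials, for both models and for nonsmooth data.

Some hypothesis is unavoidable, since every semialgebraic function is the two-level value function of a polynomial bilevel program \cite{BLPV}. Recent sensitivity results use a uniform error bound \cite{YJY} or a second-order sufficient condition \cite{SR}. Another option is to treat generic problems. This was done in \cite{JS,KYYZ} for smooth data and a scalar variable $x$. For a single nonsmooth semialgebraic problem, a generic tilt gives strong regularity properties \cite{BDL,DIL}. Applied to \eqref{lower}, such results cover only almost every $x$, and the leader's optimum may lie in the exceptional set, as in the example of Mirrlees \cite{Mir}. Jiang, He, Hong and Zhang \cite{JHHZ} showed that small perturbations cannot in general enforce the usual regularity conditions at every $x$.

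We show that a different kind of regularity does hold at every $x$. Put $h:=f+\delta_{\gph K}$, where $\delta$ denotes the indicator function. The envelope theorem passes from solutions to subgradients:
\begin{equation}\label{E}
\partial\ph(x)\subset E(x):=\big\{\xi\in\R^n\,\big|\;(\xi,c)\in\partial h(x,y)\ \text{ for some }y\in S(x)\big\}.
\end{equation}
The elements of $E(x)$ are the follower's \emph{marginal costs}. For constant $K$ and smooth $f$ they are the vectors $\nabla_xf(x,y)$ with $y\in S(x)$. Our main result, Theorem~\ref{main}, goes in the opposite direction. For definable data and a generic tilt there is a \emph{continuously differentiable} mapping $Y$ such that
\begin{equation}\label{converse}
S(x)=Y\big(x,E(x)\big)\quad\text{and}\quad\co S(x)=\co Y\big(x,\partial\ph(x)\big)\quad\text{for every }x.
\end{equation}
No convexity or differentiability is assumed, and $m$ may be much larger than $n$. Thus every jump or kink of the solution map is already visible in the first-order behavior of the follower's optimal cost. This has the following consequences.
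\begin{itemize}
\item The gap $\ph_p(x)-\ph_o(x)$ is locally bounded by a multiple of $\diam\partial\ph(x)$, and both two-level value functions are locally Lipschitz wherever $\ph$ is $C^{1,1}$.
\item The subdifferential of $\ph_o$ admits a second-order estimate that needs neither calmness nor continuity of $S$. For constant $K$ and $\nabla_xf\in C^1$, the coderivative of $S$ is given by an exact formula.
\item Every local solution of $(P_o)$ or $(P_p)$ satisfies a multiplier rule in normal form. For $(P_p)$ the rule also holds at limits of minimizing sequences when no solution exists.
\end{itemize}
The exceptional tilts do not depend on $F$, which can be any locally Lipschitz function.

For $C^\infty$ data without constraints, the local content of \eqref{converse} is classical. By Sard's theorem, the tilted objective is generically a generating family, so that $(x,y)\mapsto(x,\nabla_xf(x,y))$ is a Lagrangian immersion of its critical manifold \cite{AGV}. That argument uses the symmetry of the Hessian. Our substitute for this symmetry is Theorem~\ref{strat}: the graph of a definable subdifferential has a stratification whose tangent spaces are skew-orthogonal to all limits of secants of the graph.

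Section~\ref{prelim} collects the tools and the standing assumptions, and Section~\ref{envelope} proves \eqref{converse}. Section~\ref{sensitivity} treats sensitivity analysis. Sections~\ref{optimistic} and \ref{pessimistic} deal with the optimistic and pessimistic programs, and Section~\ref{conclusion} discusses the scope of the results.

\section{Preliminaries from Variational Analysis and Tame Geometry}\label{prelim}

We follow \cite{Mor,RW} for generalized differentiation. Let $\psi$ be an extended-real-valued function that is finite at $z$. Its \emph{regular subdifferential} $\widehat\partial\psi(z)$ consists of the vectors $\zeta$ with $\psi(z')\ge\psi(z)+\la\zeta,z'-z\ra+o(\|z'-z\|)$. Its (limiting) \emph{subdifferential} $\partial\psi(z)$ consists of the limits of $\zeta_k\in\widehat\partial\psi(z_k)$ with $z_k\to z$ and $\psi(z_k)\to\psi(z)$. The \emph{normal cone} to a set $\Omega$ is $N_\Omega:=\partial\delta_\Omega$. The \emph{coderivative} of a set-valued mapping $G$ and the \emph{generalized Hessian} of $\psi$ are
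\[
D^*G(z,\zeta)(u):=\big\{u^*\,\big|\;(u^*,-u)\in N_{\gph G}(z,\zeta)\big\},\qquad
\partial^2\psi(z|\zeta):=D^*(\partial\psi)(z,\zeta).
\]
If $\theta$ is locally Lipschitz, $\psi$ is lower semicontinuous and $\Phi$ is $C^1$, then
\begin{equation}\label{calculus}
\partial(\theta+\psi)(z)\subset\partial\theta(z)+\partial\psi(z),\qquad
\partial(\theta\circ\Phi)(z)\subset\nabla\Phi(z)^{\top}\partial\theta(\Phi(z)).
\end{equation}
The first inclusion is an equality when $\theta$ is $C^1$.

We also use the following \emph{marginal rule}. Let $\psi(x)=\min_y\theta(x,y)$, where $\theta$ is continuous on its closed domain, and suppose that minimizers exist and are locally bounded on the set where $\psi<\infty$. If $x^*\in\widehat\partial\psi(x)$, then $(x^*,0)\in\partial\theta(x,y)$ for \emph{every} minimizer $y$. This holds because $\theta\ge\psi$ with equality at $(x,y)$. Passing to the limit shows that if $x^*\in\partial\psi(x)$, then the same inclusion holds for \emph{some} minimizer.

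A mapping $G$ is \emph{inner semicontinuous} at $(\ox,\oy)\in\gph G$ if $\dist(\oy,G(x))\to0$ as $x\to\ox$. It is \emph{Lipschitz-like} around this point if there is $\ell$ such that $\dist(y,G(x'))\le\ell\|x-x'\|$ for all $x,x'$ near $\ox$ and all $y\in G(x)$ near $\oy$. For closed graphs, the latter property is equivalent to $D^*G(\ox,\oy)(0)=\{0\}$.

Fix an o-minimal structure on the real field, and call its sets and mappings \emph{definable}. The reader may take this word to mean semialgebraic. Sets described by first-order formulas in definable objects are definable; this applies to \eqref{lower}, \eqref{E} and to subdifferentials. We need the following facts. For (T1)--(T4) see \cite{vdD,DM,Loi}.
\begin{itemize}
\item[(T1)] An infinite definable subset of $\R$ contains an interval. Outside a finite set, the domain of a definable function of one variable splits into finitely many open intervals on which the function is $C^1$ and monotone.
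\item[(T2)] A definable set-valued mapping has a definable selection on its domain. Each point in the closure of a definable set is the limit of a continuous definable curve in that set.
\item[(T3)] A definable set splits into finitely many \emph{cells}, that is, $C^1$ submanifolds definably diffeomorphic to open subsets of Euclidean spaces. The cells can be chosen so that a given definable mapping is $C^1$ on each. We have $\dim(\cl A\setminus A)<\dim A$ for nonempty definable $A$. A definable subset of $\R^d$ has dimension less than $d$ if and only if it has measure zero. The critical values of a definable $C^1$ mapping from a manifold to $\R^d$ form such a set.
\item[(T4)] A finite definable partition of a closed set $\Lambda$ can be refined to a finite partition into definable $C^1$ submanifolds, called \emph{strata}, that satisfies \emph{Whitney's condition} (a). Writing $T_a$ for the tangent space at $a$ to the stratum through $a$, this means that $\dist(\tau,T_{a_k})\to0$ whenever $a_k\to a$ in $\Lambda$ and $\tau\in T_a$.
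\item[(T5)] If $\psi$ is definable and lower semicontinuous and $t\mapsto(z(t),\zeta(t))$ is a definable curve in $\gph\partial\psi$, then $\frac{d}{dt}\psi(z(t))=\la\zeta(t),\dot z(t)\ra$ for all but finitely many $t$. This is the projection formula of \cite{BDLS} applied along a curve.
\end{itemize}
Fubini's theorem and (T1) give one more fact.
\begin{itemize}
\item[(T6)] If a definable set of pairs $(t,s)\in\R^2$ contains finitely many $t$ for each $s$, then it contains finitely many $s$ for almost every $t$.
\end{itemize}

The following \emph{standing assumptions} involve open sets $U\subset\R^n$ of decisions and $C\subset\R^m$ of tilts.
\begin{itemize}
\item[(A1)] The function $f$ is locally Lipschitz on $\R^n\times\R^m$, the graph of $K$ is closed, and $f,K,U,C$ are definable.
\item[(A2)] The mapping $K$ is Lipschitz-like around each $(x,y)\in\gph K$ with $x\in U$. The mapping $(x,c)\mapsto S^c(x)$ is nonempty-valued and locally bounded on $U\times C$.
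\end{itemize}
The first part of (A2) holds for constant $K$, and it holds under the Mangasarian--Fromovitz condition on the follower's constraints. The second part holds if $K$ is nonempty-valued and locally bounded on $U$. The set $X$ is a relatively closed subset of $U$, and $F$ is locally Lipschitz on $\R^n\times\R^m$. Neither is assumed definable unless we say so. We consider $S$, $\ph$ and $E$ on $U$ only. A statement holds for \emph{generic} $c$ if it holds for all $c\in C$ outside a definable set of dimension less than $m$, and hence on an open dense set of full measure in $C$.

\begin{prop}[\bf envelope relations]\label{basic}
The function $(x,c)\mapsto\ph^c(x)$ is locally Lipschitz, and $(x,c)\mapsto S^c(x)$ is upper semicontinuous with compact values. For each $c\in C$ the following hold.
\begin{itemize}
\item[\bf(i)] Inclusion \eqref{E} is valid. If $\xi\in\widehat\partial\ph(x)$, then $(\xi,c)\in\partial h(x,y)$ for all $y\in S(x)$.
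\item[\bf(ii)] For each $y\in S(x)$ there is $\xi$ with $(\xi,c)\in\partial h(x,y)$.
\item[\bf(iii)] The mapping $E$ is locally bounded, and its graph is closed in $U\times\R^n$.
\end{itemize}
\end{prop}
\begin{proof}
Near a given $(\ox,\bar c)$, all solutions lie in one compact set. By (A2) and a finite covering argument, there is $\ell$ with $\dist(y,K(x'))\le\ell\|x-x'\|$ for all $x,x'$ near $\ox$ and all $y\in K(x)$ in that set. Comparing objective values gives the Lipschitz continuity of $\ph^c(x)$. Hence $S^c(x)$ has a closed graph, and local boundedness yields upper semicontinuity.

Assertion (i) is the marginal rule. For (ii), note that $(x,y)$ minimizes the function $(x',y')\mapsto h(x',y')-\la c,y'\ra-\ph(x')$, and use \eqref{calculus}. The graph of $\partial h$ is closed because $h$ is continuous on its closed domain, so the graph of $E$ is closed. Finally, $\partial h\subset\partial f+N_{\gph K}$. If $\xi_k\in E(x_k)$ were unbounded with $x_k\to x\in U$, normalization would give a nonzero normal $(\xi,0)$ to $\gph K$ at some $(x,y)$. This contradicts (A2).
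\end{proof}

\section{The Converse Envelope Theorem}\label{envelope}

We first study the set $\Lambda:=\gph\partial h$. Write its points as $a=(z,\zeta)$, where $z=(x,y)$ and $\zeta=(\xi,c)$, and consider the symplectic form
\[
\omega\big((u,u^*),(z,\zeta)\big):=\la u,\zeta\ra-\la u^*,z\ra.
\]
For $a\in\Lambda$ define the linear subspace
\begin{equation}\label{T}
\T(a):=\big\{\tau\,\big|\;\omega(\tau,a_1-a_2)=o(\|a_1-a_2\|)\ \text{ as }a_1,a_2\to a\text{ in }\Lambda\big\}.
\end{equation}
It depends definably on $a$. Let $\partial^2_\ell h(z|\zeta)$ be the set-valued mapping whose graph is $\T(z,\zeta)$. Taking $a_2=a$ in \eqref{T} shows that
\[
\partial^2_\ell h(z|\zeta)(u)\subset\partial^2h(z|\zeta)(u),
\]
so we call $\partial^2_\ell h$ the \emph{linear part of the generalized Hessian}. Where $h$ is $C^2$, both sides equal $\{\nabla^2h(z)u\}$.

Our first goal is to show that $\T(a)$ is large. The two-parameter families used below come from the wing arguments of stratification theory, and the first lemma is of a type familiar there; cf.\ \cite{Loi}.

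\begin{lem}[\bf differentiation of definable limits]\label{limit}
Let $g(t,s)$ be a definable function, defined for each $t$ in an open interval $J$ and all sufficiently small $s>0$, depending on $t$. If $g(t,s)\to0$ as $s\downarrow0$ for each $t\in J$, then $\partial_tg(t,s)\to0$ as $s\downarrow0$ for almost every $t\in J$.
\end{lem}
\begin{proof}
By (T1) and (T6), for almost every $t$ the derivative $\partial_tg(t,s)$ exists for all small $s$ and has a limit in $[-\infty,\infty]$. Suppose that this limit is positive on a set of positive measure. Then for some integer $k$ the definable set
\[
\big\{t\,\big|\;\partial_tg(t,s)\text{ exists and exceeds }1/k\text{ for all }s\in(0,1/k)\big\}
\]
is infinite, so it contains an interval $[t_1,t_2]$ with $t_1<t_2$. The mean value theorem gives $g(t_2,s)-g(t_1,s)\ge(t_2-t_1)/k$ for all $s<1/k$, which is impossible as $s\downarrow0$. Negative limits are excluded in the same way.
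\end{proof}

\begin{lem}[\bf velocities are skew-orthogonal to secants]\label{curve}
If $\gamma$ is a definable $C^1$ curve in $\Lambda$, then $\dot\gamma(t)\in\T(\gamma(t))$ for almost every $t$.
\end{lem}
\begin{proof}
For $a_i=(z_i,\zeta_i)\in\Lambda$, $i=1,2$, put
\[
\Delta:=h(z_1)-h(z_2)-\la\zeta_2,z_1-z_2\ra,\qquad b:=(z_1,\zeta_2).
\]
When $a_1$ and $a_2$ move along definable curves, (T5) gives, at all but finitely many values of the parameter,
\begin{equation}\label{key}
\dot\Delta=\la\zeta_1-\zeta_2,\dot z_1\ra-\la\dot\zeta_2,z_1-z_2\ra=\omega(\dot b,a_1-a_2).
\end{equation}
We apply this identity in each variable of a two-parameter family.

Suppose the lemma fails. For $\varepsilon>0$ let
\[
P_t:=\big\{(a_1,a_2)\in\Lambda\times\Lambda\,\big|\;\omega(\dot\gamma(t),a_1-a_2)>\varepsilon\|a_1-a_2\|\big\}.
\]
Since $a_1$ and $a_2$ can be interchanged, $\dot\gamma(t)\notin\T(\gamma(t))$ means that $(\gamma(t),\gamma(t))\in\cl P_t$ for some $\varepsilon$ of the form $1/k$. By (T1), one $\varepsilon$ serves for all $t$ in an open interval $J$.

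For $t\in J$, (T2) provides a continuous curve in $P_t$ that tends to $(\gamma(t),\gamma(t))$. Along it, $\|a_1-a_2\|$ is positive and tends to zero. The intermediate value theorem therefore shows that
\[
\eta(t,s):=\inf\big\{\|a_1-\gamma(t)\|\,\big|\;(a_1,a_2)\in P_t,\ \|a_1-a_2\|=s\big\}\to0\quad\text{as }s\downarrow0.
\]
Wherever $\eta$ is finite, select definably a pair that attains this infimum to within $s$. We obtain $a_i(t,s)\in\Lambda$ with
\begin{equation}\label{wing}
\|a_1-a_2\|=s,\qquad\omega(\dot\gamma(t),a_1-a_2)>\varepsilon s,\qquad\lim_{s\downarrow0}a_i(t,s)=\gamma(t).
\end{equation}
Now $\Delta$ and $b$ are definable functions of $(t,s)$.

First fix $t$. As $s\downarrow0$ we have $b\to\gamma(t)$, and $\Delta\to0$ because $h$ is continuous on its domain. For small $s$ the coordinates of $b(t,\cdot)$ are $C^1$ and monotone, so the length of this curve over $(0,s]$ tends to zero. Identity \eqref{key} in the variable $s$ yields
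\[
|\Delta(t,s)|\le\int_0^s\sigma\,\|\partial_sb(t,\sigma)\|\,d\sigma=o(s).
\]

Thus Lemma~\ref{limit} applies to $\Delta/s$ and to the coordinates of $b-\gamma$. For almost every $t\in J$ we get $\partial_t\Delta/s\to0$ and $\partial_tb\to\dot\gamma(t)$ as $s\downarrow0$. By (T6), for almost every $t$ identity \eqref{key} in the variable $t$ holds for all small $s$. Together with \eqref{wing}, it gives
\[
\frac{\partial_t\Delta}{s}=\omega\Big(\partial_tb,\frac{a_1-a_2}{s}\Big)\ge\varepsilon-\|\partial_tb-\dot\gamma(t)\|.
\]
Letting $s\downarrow0$ leads to the contradiction $0\ge\varepsilon$.
\end{proof}

\begin{thm}[\bf stratification of the subdifferential graph]\label{strat}
The set $\Lambda$ has a finite definable $C^1$ stratification that satisfies Whitney's condition {\rm(a)} and the inclusion $T_a\subset\T(a)$ at every $a\in\Lambda$.
\end{thm}
\begin{proof}
Call a submanifold $M\subset\Lambda$ good if its tangent space at each $a\in M$ lies in $\T(a)$. We show by induction on the dimension that every definable subset of $\Lambda$ splits into finitely many good definable submanifolds. Points are good. By (T3), it suffices to treat a cell $M=\phi(O)$, where $O\subset\R^d$ is open and $\phi$ is a definable $C^1$ diffeomorphism.

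Apply Lemma~\ref{curve} to the restrictions of $\phi$ to lines parallel to the coordinate axes. By Fubini's theorem, the definable set
\[
Z:=\big\{p\in O\,\big|\;\partial_j\phi(p)\notin\T(\phi(p))\text{ for some }j\big\}
\]
has measure zero, so $\dim\cl Z<d$. Since $\T(a)$ is a linear subspace, the manifold $\phi(O\setminus\cl Z)$ is good. The induction hypothesis applies to the rest of $M$.

Finally, refine the resulting partition of $\Lambda$ by (T4). Submanifolds of good manifolds are good.
\end{proof}

The next lemma says that the leader can isolate any extreme solution of the follower by a small change of $x$. It is a counterpart of the observation of von Stengel and Zamir \cite{vSZ} on inducing a response in generic finite games.

\begin{lem}[\bf approximation by unique responses]\label{unique}
Let $X$ be definable. For generic $c$, every $\ox\in X$ and every extreme point $\oy$ of $\co S(\ox)$, there are $x_k\in X$ such that $x_k\to\ox$, $S(x_k)=\{y_k\}$ and $y_k\to\oy$.
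\end{lem}
\begin{proof}
For open balls $V\subset\R^n$ and $V'\subset\R^m$ with rational centers and radii, consider the definable set
\[
O(V,V'):=\big\{c\in C\,\big|\;S^c(x)\subset V'\text{ for some }x\in X\cap V\big\}.
\]
By (T3), almost every $c\in C$ avoids all the sets $\cl O(V,V')\setminus O(V,V')$. Fix such a $c$, and take balls with $\ox\in V$ and $\oy\in V'$.

By Straszewicz's theorem, exposed points of a compact convex set are dense among its extreme points. So there are $\tilde y\in S(\ox)\cap V'$ and $e\in\R^m$ such that $\tilde y$ is the only maximizer of $\la e,\cdot\ra$ on $S(\ox)$. Let $y_t\in S^{c+te}(\ox)$ with $t>0$ small. Adding the optimality inequalities for $y_t$ and $\tilde y$ gives $\la e,y_t\ra\ge\la e,\tilde y\ra$. All cluster points of $y_t$ as $t\downarrow0$ belong to $S(\ox)$, and hence $y_t\to\tilde y$. Therefore $c+te\in O(V,V')$ for small $t>0$. By the choice of $c$, we conclude that $c\in O(V,V')$.

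Thus the set $\{x\in X\cap V\mid S(x)\subset V'\}$ is nonempty. It is open in $X$ by upper semicontinuity. Since $\ox$ is arbitrary and the balls can be taken small, the sets $\{x\in X\mid\diam S(x)<1/k\}$ are dense in $X$; they are also open. By Baire's theorem, $S$ is single-valued on a dense subset of the locally compact space $X$. Hence $S(x)$ is a single point of $V'$ for some $x\in X\cap V$. Shrinking the balls proves the assertion for almost every $c$. The set of tilts for which it fails is definable, so it has dimension less than $m$.
\end{proof}

To prove the main result we use two classical theorems. By Michael's theorem \cite{Mic}, a mapping from a metric space to the nonempty closed convex subsets of a Euclidean space has a continuous selection if it is inner semicontinuous at every point of its graph. For Whitney's extension theorem \cite{W34}, let $\Omega$ be a relatively closed subset of an open set, and let $Y$ and $L$ be continuous on $\Omega$, with values that are vectors and linear maps, respectively. Suppose that for each $\bar p\in\Omega$,
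\begin{equation}\label{jet}
Y(p_1)-Y(p_2)-L(p_2)(p_1-p_2)=o(\|p_1-p_2\|)\quad\text{as }p_1,p_2\to\bar p\text{ in }\Omega.
\end{equation}
Then this estimate is uniform on compact subsets of $\Omega$, and $Y$ has a $C^1$ extension to the open set with derivative $L$ on $\Omega$.

\begin{thm}[\bf converse envelope theorem]\label{main}
For generic $c$ there is a $C^1$ mapping $Y\colon U\times\R^n\to\R^m$ with the following properties at every $x\in U$.
\begin{itemize}
\item[\bf(i)] For each $\xi\in E(x)$, the point $Y(x,\xi)$ is the only $y\in S(x)$ with $(\xi,c)\in\partial h(x,y)$. Moreover, $S(x)=Y(x,E(x))$.
\item[\bf(ii)] Each extreme point of $\co S(x)$ lies in $Y(x,\partial\ph(x))$. Thus $\co S(x)=\co Y(x,\partial\ph(x))$.
\item[\bf(iii)] For $\xi\in E(x)$, $y=Y(x,\xi)$ and $e\in\R^m$, there is $w\in\R^m$ such that
\begin{equation}\label{adjoint}
\big(-\nabla_xY(x,\xi)^{\top}e,\;e\big)\in\partial^2_\ell h(x,y|\xi,c)\big(\nabla_\xi Y(x,\xi)^{\top}e,\;w\big).
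\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: a marginal cost determines the solution.} Consider the definable set of tilts $c\in C$ for which there are $x\in U$, $\xi\in\R^n$ and distinct $y_1,y_2\in S^c(x)$ with $(\xi,c)\in\partial h(x,y_i)$ for $i=1,2$. Suppose it has dimension $m$. By (T2) and (T3), on some open ball we can choose $x,\xi,y_1,y_2$ as definable $C^1$ functions of $c$, in such a way that
\[
v(c):=\ph^c(x(c))=h\big(x(c),y_i(c)\big)-\la c,y_i(c)\ra,\qquad i=1,2,
\]
is also $C^1$. Applying (T5) along coordinate lines and using continuity, we get
\[
\nabla v(c)=\nabla x(c)^{\top}\xi(c)-y_i(c),\qquad i=1,2.
\]
Hence $y_1=y_2$, a contradiction. So the set in question has dimension less than $m$.

Fix the stratification from Theorem~\ref{strat}, and let $\pi(x,y,\xi,c):=c$. We discard the tilts just considered, the critical values of $\pi$ on each stratum, and the tilts that are exceptional in Lemma~\ref{unique} for $X=U$. Fix any remaining $c\in C$. The uniqueness just proved defines $Y$ on $\Omega:=\gph E$. It is continuous there, because $S$ is locally bounded and the graphs of $S$ and $\partial h$ are closed. Proposition~\ref{basic}(ii) gives $S(x)=Y(x,E(x))$.

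\emph{Step 2: a continuous candidate for the derivative.} For $p=(x,\xi)\in\Omega$ put $a(p):=(x,Y(p),\xi,c)\in\Lambda$. Let $\mathcal A(p)$ be the affine space of linear maps $\tau\colon\R^m\to T_{a(p)}$ with $\pi\tau=I$. It is nonempty because $c$ is a regular value of $\pi$ on every stratum.

Let $p_k\to p$ in $\Omega$ and $\tau\in\mathcal A(p)$. Denote by $\tau_k$ the composition of $\tau$ with the orthogonal projection onto $T_{a(p_k)}$. Condition (a) gives $\tau_k\to\tau$, so $\pi\tau_k\to I$. For large $k$ the maps $\tau_k(\pi\tau_k)^{-1}$ belong to $\mathcal A(p_k)$, and they converge to $\tau$. By Michael's theorem, $\mathcal A$ has a continuous selection. In other words, there are continuous matrix functions $A,W,B$ on $\Omega$ with
\begin{equation}\label{lift}
\big(A(p)e,\;W(p)e,\;B(p)e,\;e\big)\in T_{a(p)}\subset\T(a(p))\quad\text{for all }e\in\R^m.
\end{equation}

\emph{Step 3: extension.} Let $p_i=(x_i,\xi_i)\to\bar p$ in $\Omega$, and put $y_i:=Y(p_i)$. The points $a(p_1)$ and $a(p_2)$ tend to $a(\bar p)$ and have the same last component. By \eqref{T} and \eqref{lift}, for each $e$ we have
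\[
\la A(\bar p)e,\xi_1-\xi_2\ra-\la B(\bar p)e,x_1-x_2\ra-\la e,y_1-y_2\ra=o\big(\|p_1-p_2\|+\|y_1-y_2\|\big).
\]
Letting $e$ run through a basis gives
\[
y_1-y_2=-B(\bar p)^{\top}(x_1-x_2)+A(\bar p)^{\top}(\xi_1-\xi_2)+o\big(\|p_1-p_2\|+\|y_1-y_2\|\big).
\]
It follows first that $\|y_1-y_2\|=O(\|p_1-p_2\|)$, and then that the remainder is $o(\|p_1-p_2\|)$. Since $A$ and $B$ are continuous, \eqref{jet} holds with $L:=[-B^{\top},A^{\top}]$. Whitney's theorem extends $Y$ to a $C^1$ mapping on $U\times\R^n$ with $\nabla_xY=-B^{\top}$ and $\nabla_\xi Y=A^{\top}$ on $\Omega$. This proves (i). Assertion (iii) is \eqref{lift} with $w=W(p)e$.

\emph{Step 4: extreme points.} Let $y$ be an extreme point of $\co S(x)$, and take $(x_k,y_k)\to(x,y)$ from Lemma~\ref{unique}. Since $\ph$ is locally Lipschitz, we can choose $\xi_k\in\partial\ph(x_k)$ converging along a subsequence to some $\xi\in\partial\ph(x)$. By \eqref{E} and (i), we have $y_k=Y(x_k,\xi_k)$. Hence $y=Y(x,\xi)$, which proves (ii).
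\end{proof}

\begin{rem}[\bf sharpness of the converse envelope theorem]\label{sharp}
The following examples mark the limits of Theorem~\ref{main}.

{\bf(i)} \emph{The marginal cost is needed.} Let $f(x,y)=xy$ and $K=[0,1]$. For every tilt, $S$ jumps at $x=c$, while $Y(x,\xi)=\xi$ is linear. Here $S(c)=E(c)=[0,1]$ and $\partial\ph(c)=\{0,1\}$, so the convex hulls in (ii) cannot be dropped.

{\bf(ii)} \emph{Some tilts must be excluded.} For $f(x,y)=(y^3-x)^2$, $K=\R$ and $c=0$, we have $E(x)=\{0\}$ and $S(x)=\{x^{1/3}\}$.

{\bf(iii)} \emph{Definability cannot be omitted.} Let $g\in C^1(\R^2)$ be Whitney's function whose critical values fill an interval \cite{W35}. Put $f(x,y)=g(x)y$ and $K=[0,1]$. Each $c$ in that interval equals $g(x)$ at a critical point $x$, and there $E(x)=\{0\}$ while $S(x)=[0,1]$.

{\bf(iv)} \emph{The class $C^1$ cannot be replaced by $C^2$.} Let $n=2$, $m=1$, $K=\R$ and $g(x)=\min\{x_1,0\}^2$. Let $k$ be a semialgebraic $C^1$ function, positively homogeneous of degree two, with $k(1,t)=t^5+t^{10}$ for $|t|<1$. Put $f(x,y)=\frac12(y-g(x))^2+k(x)$. For every $c$ we have $S(x)=\{c+g(x)\}$ and $E(x)=\{\nabla k(x)-c\nabla g(x)\}$, so $\gph E$ is a cone. If $Y$ were $C^2$, the quadratic term $Q$ of its Taylor expansion at the origin would equal $g(x)$ on this cone. In particular, $Q$ would vanish on the curve
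\[
\big(1,\;t,\;-3t^5-8t^{10},\;5t^4+10t^9\big),\qquad|t|<1.
\]
The ten quadratic monomials in these coordinates are linearly independent, since their span contains polynomials of degrees $0,1,2,5,9,10,11,18,19,20$. Thus $Q=0$, which contradicts $g\ne0$.
\end{rem}

\section{Sensitivity of the Two-Level Value Functions}\label{sensitivity}

From now on we fix a tilt $c$ retained in the proof of Theorem~\ref{main}, together with the mapping $Y$. Neither depends on $F$ or $X$. The first result transfers regularity from the derivative of $\ph$ to the two-level value functions.

\begin{thm}[\bf continuity and Lipschitz continuity of the two-level value functions]\label{lip}
The following assertions hold.
\begin{itemize}
\item[\bf(i)] For each compact set $Q\subset U$ there is $\kappa$ such that, for all $x,x'\in Q$,
\begin{equation}\label{osc}
\ph_p(x)-\ph_o(x')\le\kappa\Big(\|x-x'\|+\max\big\{\|\xi-\xi'\|\,\big|\;\xi\in\partial\ph(x),\ \xi'\in\partial\ph(x')\big\}\Big).
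\end{equation}
The same bound holds for $|\ph_o(x)-\ph_o(x')|$ and $|\ph_p(x)-\ph_p(x')|$. In particular, $0\le\ph_p(x)-\ph_o(x)\le\kappa\diam\partial\ph(x)$.
\item[\bf(ii)] Suppose that $\widehat\partial\ph(\ox)\ne\emptyset$, or that $S$ is inner semicontinuous at some $(\ox,\oy)$. Then $S(\ox)$ is a singleton, and $\ph_o$ and $\ph_p$ are continuous and equal at $\ox$.
\item[\bf(iii)] The following properties are equivalent:
\begin{itemize}
\item[(a)] $\ph_o$ is Lipschitz around $\ox$ for every locally Lipschitz $F$;
\item[(b)] $S$ is single-valued and Lipschitz around $\ox$;
\item[(c)] $S$ is Lipschitz-like around some $(\ox,\oy)\in\gph S$.
\end{itemize}
They hold if $\ph$ is $C^{1,1}$ around $\ox$. This condition is also necessary when $K$ is constant and $\nabla_xf$ exists and is locally Lipschitz. If $\ph$ is $C^2$ around $\ox$, then $S$ is $C^1$ there.
\end{itemize}
\end{thm}
\begin{proof}
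(i) The maximum of $\|y-y'\|$ over $\co S(x)\times\co S(x')$ is attained at a pair of extreme points. By Theorem~\ref{main}(ii), these have the form $Y(x,\xi)$ and $Y(x',\xi')$ with $\xi\in\partial\ph(x)$ and $\xi'\in\partial\ph(x')$. The graphs of $\partial\ph$ and $S$ over $Q$ are compact, and $Y$ and $F$ are Lipschitz on them. This gives \eqref{osc}. The other bounds follow from $\ph_o\le\ph_p$.

(ii) If $\xi\in\widehat\partial\ph(\ox)$, then Proposition~\ref{basic}(i) and Theorem~\ref{main}(i) give $S(\ox)=\{Y(\ox,\xi)\}$. If $S$ is inner semicontinuous at $(\ox,\oy)$, then Lemma~\ref{unique} with $X=U$ shows that every extreme point of $\co S(\ox)$ equals $\oy$. In both cases, continuity follows from the upper semicontinuity of $S$.

(iii) Clearly (b) implies (a) and (c). Under (c), above each $x$ near $\ox$ there is a point close to $(\ox,\oy)$ at which $S$ is inner semicontinuous. So $S$ is single-valued near $\ox$ by (ii), and (b) follows. Under (a), take $F=\pm y_j$. The minimum and the maximum of $y_j$ over $S(x)$ are then Lipschitz around $\ox$. By (ii) they agree on the dense set where $\ph$ is differentiable, and so they agree near $\ox$. This gives (b).

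Where $\ph$ is differentiable we have $S(x)=\{Y(x,\nabla\ph(x))\}$, which proves both sufficient conditions. Now suppose that $K$ is constant and $\nabla_xf$ is continuous. The first component of each regular subgradient of $h$ at $(x,y)$ is $\nabla_xf(x,y)$, and the same then holds for limiting subgradients. Hence
\begin{equation}\label{fixedK}
E(x)=\big\{\nabla_xf(x,y)\,\big|\;y\in S(x)\big\},\qquad Y\big(x,\nabla_xf(x,y)\big)=y\ \text{ for }y\in S(x).
\end{equation}
If (b) holds and $\nabla_xf$ is locally Lipschitz, then \eqref{E} and \eqref{fixedK} show that, near $\ox$, the gradient of the Lipschitz function $\ph$ agrees almost everywhere with a Lipschitz mapping. Thus $\ph$ is $C^{1,1}$ around $\ox$.
\end{proof}

We turn to subdifferential estimates, which also cover points of discontinuity. To treat both models at once, call a mapping $G\colon U\rightrightarrows\R^n$ \emph{admissible} if its graph is a relatively closed subset of $\gph E$. Put
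\begin{equation}\label{psi}
\psi_G(x):=\min\big\{F(x,Y(x,\xi))\,\big|\;\xi\in G(x)\big\},
\end{equation}
with the value $\infty$ if $G(x)=\emptyset$, and let $G_\circ(x)$ be the set of minimizers. By Proposition~\ref{basic}(iii), the minimum is attained when $G(x)\ne\emptyset$, and $\psi_G$ is lower semicontinuous. For $\xi\in G(x)$ and $y=Y(x,\xi)$, let $\M_G(x,\xi)$ be the set of $x^*\in\R^n$ for which there are $u\in\R^n$ and $w\in\R^m$ with
\begin{equation}\label{M}
(x^*,0)\in\partial F(x,y)+\partial^2_\ell h(x,y|\xi,c)(u,w)+D^*G(x,\xi)(-u)\times\{0\}.
\end{equation}

\begin{thm}[\bf subdifferential estimates without calmness]\label{subdiff}
Let $G$ be admissible and $G(\ox)\ne\emptyset$. Then
\[
\widehat\partial\psi_G(\ox)\subset\bigcap_{\xi\in G_\circ(\ox)}\M_G(\ox,\xi),\qquad
\partial\psi_G(\ox)\subset\bigcup_{\xi\in G_\circ(\ox)}\M_G(\ox,\xi).
\]
For $G=E$ we have $\psi_G=\ph_o$, so these estimates apply to $\ph_o$ at every $\ox\in U$.
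\end{thm}
\begin{proof}
Put $\theta(x,\xi):=F(x,Y(x,\xi))$. By the marginal rule,
\[
(x^*,0)\in\partial(\theta+\delta_{\gph G})(\ox,\xi)
\]
holds for every $\xi\in G_\circ(\ox)$ if $x^*\in\widehat\partial\psi_G(\ox)$, and for some such $\xi$ if $x^*\in\partial\psi_G(\ox)$. Let $y:=Y(\ox,\xi)$. Since $Y$ is $C^1$, the rules \eqref{calculus} give $(\alpha,\beta)\in\partial F(\ox,y)$ with
\begin{equation}\label{reduced}
x^*\in\alpha+\nabla_xY^{\top}\beta+D^*G(\ox,\xi)\big(\nabla_\xi Y^{\top}\beta\big),
\end{equation}
where the derivatives of $Y$ are taken at $(\ox,\xi)$. Put $u:=-\nabla_\xi Y^{\top}\beta$. Relation \eqref{adjoint} with $e=-\beta$ provides $w$ such that $(\nabla_xY^{\top}\beta,-\beta)\in\partial^2_\ell h(\ox,y|\xi,c)(u,w)$. Together with \eqref{reduced}, this is \eqref{M}. The last assertion follows from Theorem~\ref{main}(i).
\end{proof}

The next result shows, for a broad class of problems, that passing from $S$ to $E$ loses no information. It covers $f(x,y)=f_0(x,y)+r(y)$ with $f_0\in C^2$ and a nonsmooth nonconvex term $r$.

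\begin{thm}[\bf exact coderivative of the solution map]\label{exact}
Suppose that $K$ is constant and that $\nabla_xf$ exists and is $C^1$. For every $(x,y)\in\gph S$ and $y^*\in\R^m$ we have, with $\xi:=\nabla_xf(x,y)$,
\[
D^*S(x,y)(y^*)=\nabla_xY(x,\xi)^{\top}y^*+D^*E(x,\xi)\big(\nabla_\xi Y(x,\xi)^{\top}y^*\big).
\]
\end{thm}
\begin{proof}
By \eqref{fixedK}, the $C^1$ mappings $\Phi(x,\xi):=(x,Y(x,\xi))$ and $\Psi(x,y):=(x,\nabla_xf(x,y))$ restrict to mutually inverse bijections between $\gph E$ and $\gph S$. With $\nu=(x^*,-y^*)$, the claim is that
\[
\nu\in N_{\gph S}(x,y)\iff\nabla\Phi^{\top}\nu\in N_{\gph E}(x,\xi).
\]
A $C^1$ mapping of one set into another pulls regular normals back to regular normals. Since both restrictions are homeomorphisms, $\Phi$ and $\Psi$ also pull back limiting normals. This gives the forward implication.

Conversely, the right-hand inclusion implies $\nabla\Psi^{\top}\nabla\Phi^{\top}\nu\in N_{\gph S}(x,y)$. This vector differs from $\nu$ by the gradient of the $C^1$ function $z\mapsto\la\nu,z-\Phi(\Psi(z))\ra$. That function vanishes on $\gph S$, so adding it leaves $\delta_{\gph S}$ unchanged. The equality case of \eqref{calculus} yields $\nu\in N_{\gph S}(x,y)$.
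\end{proof}

\begin{rem}[\bf comparison with earlier sensitivity results]
The hypotheses of \cite[Theorem~3.2]{DMZ} make $S$ Lipschitz-like around the reference solutions. By Theorem~\ref{lip}(iii), for definable data and generic tilts they therefore force $\ph_o=\ph_p$ near $\ox$. The same paper lists three ways to simplify its estimate: full convexity, inner semicontinuity, and regular subgradients of $\ph$. Each of them forces $S(\ox)$ to be a singleton by Theorem~\ref{lip}(ii). Theorems~\ref{subdiff} and \ref{exact} also apply at the points where the two models differ.
\end{rem}

\section{Optimality Conditions for Optimistic Bilevel Programs}\label{optimistic}

For a mapping $G$, let $G|_X$ agree with $G$ on $X$ and have empty values elsewhere.

\begin{thm}[\bf necessary optimality conditions in optimistic programming]\label{opt}
Let $\ox$ be a local solution of $(P_o)$, and let $\oy\in S(\ox)$ satisfy $F(\ox,\oy)=\ph_o(\ox)$. There is $\xi$ with $(\xi,c)\in\partial h(\ox,\oy)$, and for every such $\xi$ there are $u\in\R^n$ and $w\in\R^m$ satisfying
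\begin{equation}\label{KKT}
0\in\partial F(\ox,\oy)+\partial^2_\ell h(\ox,\oy|\xi,c)(u,w)+D^*G(\ox,\xi)(-u)\times\{0\}
\end{equation}
with $G=E|_X$. If $\oy$ is an extreme point of $\co S(\ox)$, then $\xi$ can be chosen in $\partial\ph(\ox)$, and \eqref{KKT} is also solvable with $G=(\partial\ph)|_X$. For $\ox$ in the interior of $X$, the coderivative term is then the generalized Hessian $\partial^2\ph(\ox|\xi)(-u)$.
\end{thm}
\begin{proof}
Proposition~\ref{basic}(ii) provides $\xi$, and Theorem~\ref{main}(i) gives $\oy=Y(\ox,\xi)$. In the extreme case, Theorem~\ref{main}(ii) allows us to take $\xi\in\partial\ph(\ox)$. Both choices of $G$ are admissible. For both, $\psi_G\ge\ph_o+\delta_X$ with equality at $\ox$, and $\xi\in G_\circ(\ox)$. Hence $\ox$ is a local minimizer of $\psi_G$, so $0\in\widehat\partial\psi_G(\ox)$. Now apply Theorem~\ref{subdiff}.
\end{proof}

For a convex lower level, the mapping $Y$ can be combined with Minty's parametrization of monotone graphs \cite{Min}. This removes the bilevel constraint, even when $S$ is multivalued and $\ph_o$ is discontinuous.

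\begin{prop}[\bf reduction to an unconstrained Lipschitzian program]\label{chart}
Let $U=X=\R^n$, and let $K$ be a constant compact convex set. Suppose that $f(x,\cdot)$ is convex on $K$, that $\nabla_xf$ exists and is locally Lipschitz, and that for some $\mu\ge0$ the functions $f(\cdot,y)-\frac\mu2\|\cdot\|^2$, $y\in K$, are concave. Then
\[
\chi(x,y):=(\mu+1)x-\nabla_xf(x,y)
\]
is a homeomorphism of $\gph S$ onto $\R^n$ with locally Lipschitz inverse. Hence the local and global minimizers of $F$ on $\gph S$ correspond exactly to those of the locally Lipschitz function $F\circ\chi^{-1}$ on $\R^n$.
\end{prop}
\begin{proof}
Take $(x,y),(x',y')\in\gph S$, with marginal costs $\xi,\xi'$ and images $q,q'$ under $\chi$. Concavity gives
\[
\ph(x')\le f(x',y)-\la c,y\ra\le\ph(x)+\la\xi,x'-x\ra+\tfrac\mu2\|x'-x\|^2.
\]
Adding the symmetric inequality, we get $\la q'-q,x'-x\ra\ge\|x'-x\|^2$. Thus $\|x'-x\|\le\|q'-q\|$ and $\|\xi'-\xi\|\le(\mu+2)\|q'-q\|$. Since $y=Y(x,\xi)$ by \eqref{fixedK}, the mapping $\chi$ is injective on $\gph S$ and its inverse is locally Lipschitz.

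Given $q\in\R^n$, consider the function $f(x,y)-\la c,y\ra-\frac{\mu+1}2\|x\|^2+\la q,x\ra$. It is convex in $y\in K$, concave in $x$, and tends to $-\infty$ as $\|x\|\to\infty$ uniformly in $y\in K$. By the minimax theorem it has a saddle point. At that point $y\in S(x)$ and $\chi(x,y)=q$.
\end{proof}

\begin{rem}[\bf discussion of the optimistic conditions]
Two observations relate \eqref{KKT} to more familiar rules.

{\bf(i)} Let $f\in C^2$, $K=\R^m$ and $F\in C^1$, and let $\ox$ be interior to $X$. Suppose that $S(\ox)=\{y_0,\dots,y_k\}$ with $y_0=\oy$, that all the matrices $\nabla^2_{yy}f(\ox,y_i)$ are positive definite, and that the vectors $\xi_i:=\nabla_xf(\ox,y_i)$ are affinely independent. Locally, $\ph$ is the minimum of the corresponding $C^2$ branches $\phi_0,\dots,\phi_k$. Near $(\ox,\xi_0)$, the graph of $E$ is the graph of $\nabla\phi_0$ over the set where $\phi_0\le\phi_i$ for all $i$. Therefore
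\[
D^*E(\ox,\xi_0)(-u)=-\nabla^2\phi_0(\ox)u+\sum_{i=1}^k\R_+(\xi_0-\xi_i).
\]
Using $\nabla^2\phi_0=\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$ and eliminating $u$ and $w$, we find that \eqref{KKT} is equivalent to
\[
\nabla_xF-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla_yF+\sum_{i=1}^kr_i(\xi_0-\xi_i)=0\quad\text{for some }r_i\ge0,
\]
with all derivatives taken at $(\ox,\oy)$. This is the multiplier rule of Mirrlees \cite{Mir}. Theorem~\ref{opt} extends it to nonsmooth, constrained and degenerate lower levels.

{\bf(ii)} The set $X$ is kept inside the coderivative so that no qualification condition is needed. If $D^*E(\ox,\xi)(0)\cap(-N_X(\ox))=\{0\}$, the intersection rule for normals allows us to replace that term by $D^*E(\ox,\xi)(-u)+N_X(\ox)$.
\end{rem}

\section{Regularization and Optimality Conditions for Pessimistic Bilevel Programs}\label{pessimistic}

The function $\ph_p$ is in general only upper semicontinuous, and $(P_p)$ may have no solution. We therefore also consider its \emph{lower semicontinuous regularization}
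\[
\overline\ph_p(x):=\lim_{\varepsilon\downarrow0}\,\inf\big\{\ph_p(x')\,\big|\;x'\in X,\ \|x'-x\|<\varepsilon\big\},\qquad x\in X.
\]
Each cluster point in $X$ of a minimizing sequence for $(P_p)$ minimizes $\overline\ph_p$. Let $\Gamma$ be the mapping whose graph is the closure in $U\times\R^n$ of
\[
\big\{(x,\xi)\,\big|\;x\in X,\ S(x)\text{ is a singleton},\ \xi\in\partial\ph(x)\big\}.
\]
Then $\Gamma(x)\subset\partial\ph(x)$, and $\Gamma$ is admissible.

\begin{thm}[\bf sensitivity and necessary optimality conditions in pessimistic programming]\label{pes}
Let $X$ be definable. For generic $c$, the following hold for every locally Lipschitz $F$.
\begin{itemize}
\item[\bf(i)] For each $x\in X$, the set $Y(x,\Gamma(x))$ contains all extreme points of $\co S(x)$, and
\[
\overline\ph_p(x)=\min\big\{F(x,Y(x,\xi))\,\big|\;\xi\in\Gamma(x)\big\}.
\]
Thus Theorem~\ref{subdiff} with $G=\Gamma$ applies to $\overline\ph_p$, extended by $\infty$ outside $X$.
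\item[\bf(ii)] Let $\ox$ be a local minimizer of $\overline\ph_p$ on $X$. For each $\xi\in\Gamma_\circ(\ox)$ there are $u,w$ satisfying \eqref{KKT} with $\oy=Y(\ox,\xi)$ and $G=\Gamma$.
\item[\bf(iii)] Let $\ox$ be a local solution of $(P_p)$. Then every extreme point $\oy$ of $\co S(\ox)$ satisfies $F(\ox,\oy)=\ph_p(\ox)$. For each such $\oy$ there are $\xi\in\Gamma(\ox)$ with $(\xi,c)\in\partial h(\ox,\oy)$ and multipliers $u,w$ satisfying \eqref{KKT} with $G=\Gamma$.
\end{itemize}
\end{thm}
\begin{proof}
Discard, in addition, the tilts that are exceptional in Lemma~\ref{unique} for the given $X$. Step~4 in the proof of Theorem~\ref{main}, now with $x_k\in X$, gives the first claim in (i). In particular, $\Gamma(x)$ is nonempty exactly when $x\in X$.

Since $Y(x,\Gamma(x))\subset S(x)$, we have $\psi_\Gamma\le\ph_p$ on $X$. Lower semicontinuity of $\psi_\Gamma$ yields $\psi_\Gamma\le\overline\ph_p$. Conversely, each $(x,\xi)\in\gph\Gamma$ is a limit of pairs $(x_k,\xi_k)$ with $x_k\in X$ and $S(x_k)=\{Y(x_k,\xi_k)\}$. Hence
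\[
\overline\ph_p(x)\le\lim_{k\to\infty}\ph_p(x_k)=F(x,Y(x,\xi)).
\]
This proves (i). In (ii) we have $0\in\widehat\partial\psi_\Gamma(\ox)$, and Theorem~\ref{subdiff} applies.

In (iii), the inequality $\ph_p\ge\ph_p(\ox)$ holds on a neighborhood of $\ox$ in $X$, and it passes to $\overline\ph_p$. So $\ox$ is a local minimizer of $\overline\ph_p$ with $\overline\ph_p(\ox)=\ph_p(\ox)$. For every $\xi\in\Gamma(\ox)$ we then have
\[
\ph_p(\ox)=\psi_\Gamma(\ox)\le F(\ox,Y(\ox,\xi))\le\ph_p(\ox).
\]
Thus $\Gamma_\circ(\ox)=\Gamma(\ox)$, and the assertion follows from (i) and (ii).
\end{proof}

\begin{rem}[\bf discussion of the pessimistic conditions]
We compare these conditions with earlier ones and test them at a jump.

{\bf(i)} The conditions in \cite[Theorem~5.2]{DMZ} involve convex combinations of $n+1$ multiplier systems, and their hypotheses make $\ph_p$ Lipschitz. Theorem~\ref{pes}(iii) gives a separate condition at each extreme response and allows $\ph_p$ to be discontinuous arbitrarily close to $\ox$.

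{\bf(ii)} Take $f(x,y)=xy$, $K=[0,1]$, $X=\R$, $F\in C^1$ and $\ox=c$. The graph of $\Gamma$ consists of the rays $(-\infty,c]\times\{1\}$ and $[c,\infty)\times\{0\}$. At both extreme responses, $\partial^2_\ell h(u,w)$ equals $\{(0,u)\}$ if $w=0$ and is empty otherwise. Theorem~\ref{pes}(iii) becomes
\[
F(c,0)=F(c,1)=\max_{0\le y\le1}F(c,y),\qquad\nabla_xF(c,1)\le0\le\nabla_xF(c,0).
\]
With strict inequalities these conditions are also sufficient for local optimality. The use of $\partial^2_\ell h$ matters here. The full generalized Hessian $\partial^2h(u,w)$ contains $(w,u)$ for all $u,w$, so with it \eqref{KKT} would hold for every $F$.
\end{rem}

\section{Concluding Remarks}\label{conclusion}

For definable lower-level data and a generic tilt, the graph of the solution map is the image of the graph of marginal costs under a $C^1$ mapping. In this setting, the result carries out the combination of two-level value functions and second-order subdifferentials proposed in \cite{DMZ}, without calmness, convexity or stability of the lower-level solutions.

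Two limitations should be kept in mind. First, a prescribed tilt such as $c=0$ may be exceptional, as in Remark~\ref{sharp}(ii), although arbitrarily small nonexceptional tilts always exist. Second, the multiplier rules contain the coderivative of the marginal cost mapping or of a part of it, and we do not compute this term from the problem data in general. Estimates of generalized Hessians of optimal value functions, such as those in \cite{Zem}, are the natural tool for that step.

\end{document}
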